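# The Equivalence between Feature Selection and the Accuracy-Robustness Tradeoff in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary Gaussian mixture, the optimal classifier against an $\ell_\infty$ adversary with budget $\epsilon$ loses $O(\epsilon^2)$ in natural accuracy. That estimate is confined to budgets that vanish as the dimension grows. We determine what controls the loss uniformly in the dimension, for a nonparametric class of distributions with dependent features and nonlinear decision boundaries. For features of unit scale, withstanding a budget $\epsilon$ costs as much as reading only $\Theta(1/\epsilon^2)$ features, up to any fixed additive error. The equivalence is two-sided and describes the whole accuracy-robustness frontier over all classifiers. It holds whenever the classes have bounded Fisher information relative to a well-conditioned log-concave measure. Within this class, a gap that survives as $\epsilon\to0$ has exactly one cause: predictive power spread over unboundedly many features. We also show that the adversary can erase all but $O(1/\epsilon^2)$ features, and that the known anomaly under class imbalance is confined to boundedly many scales of $\epsilon$.

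## 1. Introduction

Classifiers trained against small perturbations (Madry et al., 2018) usually make more mistakes on clean inputs. Tsipras et al. (2019) gave an example in which no classifier avoids this. There, many features are each weakly correlated with the label, and an $\ell_\infty$ adversary overturns them all at once. They also observed on binary MNIST that a linear model becomes more robust when it keeps only the most correlated pixels. Non-robust features have since become a standard explanation of the tradeoff (Ilyas et al., 2019). An example, however, shows only that this mechanism is sufficient. It does not say whether there are others, or how much accuracy a given distribution must give up.

One line of work answers such questions for two Gaussians with a common covariance, where the optimal adversarial classifier is linear (Bhagoji et al., 2019; Dan et al., 2020; Dobriban et al., 2020). Another treats nonparametric models. Morris et al. (2026) bound the Hausdorff distance between the adversarial and Bayes classifiers by $O(\epsilon)$ for suitably regular boundaries, with a constant that grows with the dimension $d$. Zhang et al. (2026) derive minimax rates and tradeoffs over smoothness classes.

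Our starting point is the work of Mousavi Hosseini et al. (2021), who ask which properties of a distribution govern the natural accuracy gap between the optimal adversarial and Bayes classifiers. For the mixture $\mathcal N(\pm\mu,\Sigma)$ they prove a worst-case gap of $\Theta(\epsilon^2)$. They also find a regime in which balanced classes locally minimize the natural risk of the adversarial classifier. When $\Sigma=I$ and $\mu$ has no zero entries, the hypothesis of their gap theorem forces $\epsilon\le\|\mu\|_2/\sqrt{2d}$. We address their question with no restriction on the dimension and no parametric model. The governing property is the accuracy of the best $k$ features, with $k\asymp\epsilon^{-2}$.

Technically, the closest results are the continuous versions of the junta theorem of Friedgut (1998), due to Austin (2016) and Bouyrie (2017). Under a product measure, they approximate an $\ell_\infty$-Lipschitz function by a function of boundedly many coordinates. Approximating a robust classifier in this way can require $e^{c/\epsilon^2}$ coordinates (Proposition 7), so it cannot give our equivalence. We approximate the class densities instead, and do so only as far as a robust classifier can tell. The proof uses the hypercontractive step of Austin (2016, Lemma 2.6), with the sum of squared influences as the small parameter, as in the theory of noise sensitivity (Benjamini et al., 1999; Keller et al., 2014). Further arguments handle dependent features and unbounded likelihood ratios, and give the matching converse.

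## 2. Preliminaries and Notation

Let $(X,Y)\sim\mathcal D$, where $X\in\mathbb R^d$ has a density and $Y\in\{-1,+1\}$. For a Borel classifier $h$, define
$$R^{nat}(h)=\mathbb P[h(X)\ne Y],\qquad R^{adv}_\epsilon(h)=\mathbb P[\exists x':\|x'-X\|_\infty\le\epsilon,\ h(x')\ne Y].$$
Open and closed balls give the same risk, because positive level sets of a distance function are Lebesgue null. Hence $R^{adv}_\epsilon$ has a minimizer $h_\epsilon$ (Bungert et al., 2023). Let $h^*$ be a Bayes classifier and $R^*$ its natural risk. The gap is
$$G(\epsilon)=R^{nat}(h_\epsilon)-R^*.$$
Our theorems hold for every choice of $h_\epsilon$.

The convexified accuracy-robustness frontier is determined by its supporting lines, which are the 0-1 versions of the objectives of Zhang et al. (2019):
$$T_\lambda(\epsilon)=\inf_h\big\{(1-\lambda)R^{nat}(h)+\lambda R_\epsilon^{adv}(h)\big\},\qquad\lambda\in[0,1].$$

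We compare these with quantities that involve no adversary. For $J\subseteq[d]$, let $x_J$ be $x$ with the coordinates outside $J$ set to zero, and put
$$r_J=\min_y\mathbb P[Y=y\mid X_J],\qquad b_J=\mathbb P[h^*(X)\ne Y\mid X_J].$$
For real $k\ge0$, define
$$R_k^*=\min_{|J|\le k}\mathbb E\,r_J,\qquad \Delta(k)=R_k^*-R^*,\qquad \Psi_\lambda(k)=\min_{|J|\le k}\mathbb E\min\{r_J,\ (1-\lambda)b_J+\lambda\}.$$

Thus $\Delta(k)$ is the accuracy lost by reading only the best $k$ features. The quantity $\Psi_\lambda(k)$ is the value of a rejection problem in the style of Chow (1970). After reading $k$ features, one either predicts or defers to $h^*$, and deferring forfeits robustness. For $\lambda\ge\frac12$ deferring never helps, so $\Psi_\lambda(k)=R_k^*$.

Lipschitz constants refer to the $\ell_\infty$ norm unless stated otherwise. We write $|v|$ for the Euclidean norm of a vector and $\Phi$ for the standard Gaussian CDF. The letters $C$ and $c$ denote universal positive constants.

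## 3. Warm-up: Isotropic Gaussian Mixtures

Let $X\mid Y\sim\mathcal N(Y\mu,I)$ with balanced classes. Then $R_k^*=\Phi(-m(k))$, where $m(k)=\max_{|J|\le k}|\mu_J|$. The optimal adversarial risk is $\Phi(-a(\epsilon))$, where $a(\epsilon)^2=\sum_i(|\mu_i|-\epsilon)_+^2$ (Bhagoji et al., 2019). We have
$$m(k)-\epsilon\sqrt k\ \le\ a(\epsilon)\ \le\ m\big(|\mu|^2/\epsilon^2\big).$$
The left side is the triangle inequality. The right side holds because at most $|\mu|^2/\epsilon^2$ entries of $\mu$ exceed $\epsilon$ in magnitude.

So a small multiple of $\epsilon^{-2}$ features can be used safely, and a large multiple contains everything that can be used safely. This computation relies on linearity and on an explicit attack. Neither is available in general, since a feature may matter only through its interactions with others.

## 4. Analysis of the Tradeoff for Regular Distributions

**Definition 1.** Let $\sigma>0$ and $\kappa,K\ge1$. A probability measure $\nu=e^{-V}dx$ is *$(\sigma,\kappa)$-log-concave* if $V$ is smooth and $\sigma^{-2}I\preceq\nabla^2V\preceq\kappa\sigma^{-2}I$. For $q\ge0$ with $\sqrt q\in H^1(\nu)$, the relative Fisher information is
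$$\mathcal I(q)=4\sigma^2\int|\nabla\sqrt q|^2d\nu=\sigma^2\int\frac{|\nabla q|^2}{q}\,d\nu .$$
We call $\mathcal D$ *$(\sigma,\kappa,K)$-regular* if, for some such $\nu$,
$$\mathbb P[X\in A,\,Y=\pm1]=\int_Aq_\pm\,d\nu\quad\text{for all Borel }A,\qquad\mathcal I(q_+)+\mathcal I(q_-)\le K.$$

The measure $\nu$ need not be a product, and the classes need not be log-concave. The following families are regular in every dimension.

- **Any signal in noise.** Let $X=S+Z$, where $(S,Y)$ has an arbitrary law and $Z\sim\nu$ is independent of it. The density $e^{V(x)-V(x-s)}$ has $\mathcal I\le\kappa^2|s|^2/\sigma^2$. By convexity of $\mathcal I$, it suffices that $K\ge\kappa^2\mathbb E|S|^2/\sigma^2$.
- **Smooth discriminative models.** Let $X\sim\nu$, and let the log-odds of $Y$ be any function with Euclidean Lipschitz constant $L$, such as a neural network. It suffices that $K\ge\sigma^2L^2/4$.
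- **Unequal covariances.** Let $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma_y)$ and $\nu=\mathcal N(0,I)$. It suffices that $K\ge\max_y\big(|\mu_y|^2+\|\Sigma_y^{1/2}-\Sigma_y^{-1/2}\|_F^2\big)$.

Fix an additive error $\delta\in(0,1)$, and set
$$M=\exp\!\big(C\kappa^3K^2/\delta^3\big),\qquad k_-=\frac{\sigma^2}{M\epsilon^2},\qquad k_+=\frac{M\sigma^2}{\epsilon^2}.$$
The constant $M$ depends on neither $d$ nor $\epsilon$.

### 4.1 Erasing Features

In the warm-up, the adversary can cancel every small entry of $\mu$. The next theorem, proved in Appendix A, gives the same power over every regular distribution.

**Theorem 2.** *Let $\mathcal D$ be $(\sigma,\kappa,K)$-regular and $\epsilon>0$. There are a set $J$ with $|J|\le k_+$ and a random vector $X'$, coupled with $(X,Y)$, such that:*

1. *$\|X'-X\|_\infty\le\epsilon$ with probability at least $1-\delta$;*
2. *$(X'_J,Y)$ has the same law as $(X_J,Y)$;*
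3. *$X'$ and $Y$ are conditionally independent given $X'_J$.*

Neither $J$ nor the attack depends on the classifier. The adversary turns $O(\epsilon^{-2})$ features into a sufficient statistic.

### 4.2 The Accuracy-Robustness Frontier

Our main result is proved in Appendix B.

**Theorem 3.** *Let $\mathcal D$ be $(\sigma,\kappa,K)$-regular, in any dimension. For every $\epsilon>0$ and $\lambda\in[0,1]$,*
$$\Psi_\lambda(k_+)-\delta\ \le\ T_\lambda(\epsilon)\ \le\ \Psi_\lambda(k_-)+\delta.\tag{1}$$
*In particular,*
$$R^*_{k_+}-\delta\ \le\ \min_hR^{adv}_\epsilon(h)\ \le\ R^*_{k_-}+\delta .$$
*The upper bound holds in the stronger form*
$$T_\lambda(\epsilon)\le\Psi_\lambda(k)+10\kappa\big(Kk\epsilon^2/\sigma^2\big)^{1/4}\qquad\text{for all }k\ge0.\tag{2}$$

Up to the error $\delta$ and a constant factor in the budget, one strategy therefore traces the entire frontier. It selects about $\sigma^2/\epsilon^2$ features and predicts from them. It switches to the Bayes classifier where the other features add enough accuracy to justify giving up robustness.

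*Remark.* For an $\ell_p$ adversary with $2<p<\infty$, (1) holds with $k_\pm=(M^{\pm1}\sigma^2/\epsilon^2)^{p/(p-2)}$. The two changes to the proof are given at the end of Appendix B.

For a Gaussian mixture, a bound on $K$ limits the distance between the centroids. The next theorem, proved in Appendix C, removes this limit and allows non-Gaussian noise.

**Theorem 4.** *Let $X=Y\mu+Z$, where $Z$ is $(\sigma,\kappa)$-log-concave and independent of $Y$. For every $\mu\in\mathbb R^d$, all class proportions, and all $\epsilon\in(0,\sigma]$ and $\lambda\in[0,1]$, inequality (1) holds with $M=\exp(C\kappa^7/\delta^4)$.*

### 4.3 Characterization of the Gap

In this subsection and the next, we work under the hypotheses of Theorem 3 or Theorem 4, with the corresponding $M$ and with $\epsilon\le\sigma$. We measure a set $\mathcal E$ of budgets by its logarithmic length $\int_{\mathcal E}d\epsilon/\epsilon$. The proofs are in Appendix D.

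**Theorem 5.**

1. *For every $\epsilon$,*
$$2\Delta(k_+)-\Delta(k_-)-3\delta\ \le\ G(\epsilon)\ \le\ \Delta(k_-)+\delta .$$
2. *Outside a set of budgets of logarithmic length at most $(\log M)/(2\delta)$,*
$$\big|G(\epsilon)-\Delta(\sigma^2/\epsilon^2)\big|\le5\delta .$$
3. *Let $\mathcal F$ be any family of such distributions, of arbitrary dimensions, with common $\sigma$ and $\kappa$ (and common $K$ in the case of Theorem 3). Then*
$$\limsup_{\epsilon\to0}\ \sup_{\mathcal D\in\mathcal F}G_{\mathcal D}(\epsilon)\ =\ \lim_{k\to\infty}\ \sup_{\mathcal D\in\mathcal F}\Delta_{\mathcal D}(k).$$

Part 3 is an exact identity and a converse to the example of Tsipras et al. (2019). Small budgets are uniformly harmless if and only if boundedly many features achieve nearly the Bayes accuracy.

*Remark.* Some exceptional budgets are unavoidable in part 2. Take $\mu_i=d^{-1/2}$ in the warm-up, with $d$ large and $\epsilon$ just above $d^{-1/2}$. A constant classifier is then adversarially optimal, although $\Delta(\epsilon^{-2})$ is almost zero.

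### 4.4 Class Imbalance

Fix the two class-conditional laws and vary $\pi=\mathbb P[Y=1]$. Assume that the hypotheses hold with the same parameters for all $\pi$. In Theorem 3 this is so when each class-conditional density has $\mathcal I\le K$.

Let $N_\epsilon(\pi)$ be the natural risk of an optimal adversarial classifier. The Bayes risk is concave in $\pi$, whereas Mousavi Hosseini et al. (2021) showed that $N_\epsilon$ can dip at $\pi=\frac12$. Such dips can be substantial only at a bounded number of scales.

**Corollary 6.** *Outside a set of budgets of logarithmic length at most $(\log M)/(2\delta^2)$, the function $N_\epsilon$ is uniformly within $9\delta$ of the concave function $\pi\mapsto R^*_{\sigma^2/\epsilon^2}$.*

### 4.5 Sharpness

The warm-up shows that the exponent in $\epsilon^{-2}$ cannot be changed. The following proposition, proved in Appendix E, concerns the constant $M$ and the Fisher information hypothesis.

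**Proposition 7.**

1. *For every small enough $\delta$, and every $\epsilon$ small enough in terms of $\delta$, there is a $(1,1,1)$-regular distribution with $R_k^*>T_1(\epsilon)+\delta$ for $k=e^{c/\delta^2}/\epsilon^2$.*
2. *For every small enough $\epsilon$, there is a distribution with $X\sim\mathcal N(0,I)$ and $T_1(\epsilon)\le0.1$, for which $R_k^*\ge0.4$ at $k=e^{c/\epsilon^2}$.*

By part 1, the constant in $k_+$ must be exponential in a power of $1/\delta$. By part 2, without the bound on Fisher information no polynomial relation between $k$ and $1/\epsilon$ holds.

## 5. Conclusion

For regular distributions, $\ell_\infty$ robustness and feature selection have the same price, at the exchange rate $k\asymp\sigma^2/\epsilon^2$. This describes the accuracy-robustness frontier uniformly in the dimension, and determines the gap at all but boundedly many scales.

The result is structural, and its constants are too large for numerical prediction. For fixed $\kappa$ and $K$, the best value of $\log M$ lies between orders $\delta^{-2}$ and $\delta^{-3}$, and we have not determined it. We also do not know whether $G(\epsilon)\ge\Delta(k_+)-\delta$ holds at every budget.

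# Appendices

Rescaling $X$ and $\epsilon$, we take $\sigma=1$. Spatial integrals and function norms are with respect to $\nu$. We write $E_J$ for conditional expectation given $x_J$ under $\nu$, and $\nabla_{J^c}$ for the gradient in the remaining coordinates.

## A. Proof of Theorem 2

Let $P_t$ be the semigroup of the diffusion $d\xi_t=-\nabla V(\xi_t)dt+\sqrt2\,dB_t$. It is Markov and symmetric with respect to $\nu$, and it acts on vector fields coordinatewise. Write $\operatorname{Ent}(q)=\int q\log q-(\int q)\log\int q$. We use the following standard consequences of $\nabla^2V\succeq I$ (Bakry et al., 2014, Chapters 3–5):
$$\operatorname{Ent}(g^2)\le2\int|\nabla g|^2,\qquad\|P_tg\|_2\le\|g\|_{1+e^{-2t}},\tag{3}$$
$$|\nabla P_tg|\le e^{-t}P_t|\nabla g|,\qquad|\nabla P_tg|\le\frac{\|g\|_\infty}{\sqrt{2t}}.\tag{4}$$
The last inequality holds for all bounded measurable $g$. Every conditional measure $\nu(\cdot\mid x_J)$ is again $(1,\kappa)$-log-concave, so these facts apply to it too.

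**Lemma 8.** *Let $q\in W^{1,1}(\nu)$, and let $f:\mathbb R^d\to[0,1]$ be smooth with bounded gradient. Then:*

- *(a) $\|q-P_tq\|_1\le\sqrt{2t}\,\|\nabla q\|_1$.*
- *(b) $E_Jq\in W^{1,1}(\nu)$, and $|\nabla E_Jq|\le2\kappa E_J|\nabla q|$ almost everywhere.*
- *(c) $|\nabla P_tf-P_t\nabla f|\le\kappa\sqrt{2t}$ everywhere.*

*Proof.* By density, it suffices to prove (a) and (b) for $q\in C_c^\infty$.

(a) This is the argument of Ledoux (1994). If $\|g\|_\infty\le1$, integration by parts and (4) give
$$\int g\,(q-P_tq)=\int_0^t\!\!\int\langle\nabla P_sg,\nabla q\rangle\,d\nu\,ds\le\sqrt{2t}\,\|\nabla q\|_1 .$$

(b) Let $v$ be a unit vector supported on $J$. Differentiating the conditional density gives
$$\partial_vE_Jq=E_J\partial_vq-\operatorname{Cov}(q,\partial_vV\mid x_J).$$
Let $Q_s$ be the semigroup of $\nu(\cdot\mid x_J)$. Since $|\nabla\partial_vV|\le\kappa$, the first inequality in (4) yields
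$$|\operatorname{Cov}(q,\partial_vV\mid x_J)|=\left|\int_0^\infty E_J\langle\nabla_{J^c}q,\nabla_{J^c}Q_s\partial_vV\rangle\,ds\right|\le\kappa E_J|\nabla q|.$$
The claim follows from $1+\kappa\le2\kappa$.

(c) Let $A_{s,t}$ be the derivative of the flow $\xi_s\mapsto\xi_t$. It satisfies $\partial_sA_{s,t}=A_{s,t}\nabla^2V(\xi_s)$ and $A_{t,t}=I$. Therefore
$$A_{0,t}=I-\int_0^tA_{s,t}\nabla^2V(\xi_s)\,ds.$$
Insert this in $\nabla P_tf=\mathbb E[A_{0,t}^{\top}\nabla f(\xi_t)]$ and use the Markov property:
$$\nabla P_tf=P_t\nabla f-\int_0^tP_s\big(\nabla^2V\,\nabla P_{t-s}f\big)\,ds.$$
By (4), the integrand has norm at most $\kappa/\sqrt{2(t-s)}$. ∎

Call $q\ge0$ *admissible* if $\int q\le1$ and $\mathcal I(q)\le K$. By Cauchy–Schwarz and (3), an admissible $q$ satisfies
$$\|\nabla q\|_1\le\sqrt K,\qquad\operatorname{Ent}(q)\le K/2.\tag{5}$$

The next lemma is the main estimate of the paper.

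**Lemma 9.** *Let $\eta\in(0,1)$ and $M_0=\exp(C_0\kappa^3K^2/\eta^3)$, where $C_0$ is a large universal constant. For every $\epsilon^{-1}$-Lipschitz $f:\mathbb R^d\to[0,1]$ there is a set $J_f$ with $|J_f|\le M_0/\epsilon^2$ such that*
$$\left|\int f\,(q-E_Jq)\right|\le\eta$$
*for every $J\supseteq J_f$ and every admissible $q$.*

*Proof.* We may assume that $f$ is smooth. Indeed, mollifications of $f$ satisfy the same hypotheses and converge uniformly, and their sets $J_f$ are constant along a subsequence. Put
$$t=\frac{\eta^2}{400\kappa^2K},\qquad s=\frac{10K}{\eta},\qquad\alpha=2\kappa\sqrt t,\qquad F=P_{2t}f.$$
For $C_0$ large enough, $\log M_0\ge\frac2t\big(3s+\log\frac2t\big)$.

*Step 1: choice of features.* Let $I_i=\|\partial_if\|_1$. Since $\sum_i|\partial_if|\le1/\epsilon$ pointwise, $\sum_iI_i\le1/\epsilon$. Set $J_f=\{i:I_i>\epsilon/M_0\}$. Then $|J_f|\le M_0/\epsilon^2$, and for $J\supseteq J_f$,
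$$\sum_{i\notin J}I_i^2\le1/M_0 .$$

*Step 2: the gradient of $F$ outside $J$.* Let $g_i=P_t\partial_if$, so that $\|g_i\|_1\le I_i$. By (4) and Lemma 8(c),
$$|P_t\nabla f|\le\frac{1+2\kappa t}{\sqrt{2t}}\le\sqrt{2/t}.$$
Hence $\sum_i\|g_i\|_2^2\le2/t$, a bound that does not involve $\epsilon$.

Let $\theta=\tanh t\ge t/2$. Hypercontractivity and interpolation give $\|P_tg_i\|_2\le\|g_i\|_1^\theta\|g_i\|_2^{1-\theta}$. Define $\zeta=|P_{2t}\nabla_{J^c}f|$. By Hölder's inequality,
$$\|\zeta\|_2^2\le\Big(\sum_{i\notin J}I_i^2\Big)^{\theta}\Big(\sum_i\|g_i\|_2^2\Big)^{1-\theta}\le\frac2t\,M_0^{-t/2}\le e^{-3s}.\tag{6}$$
Lemma 8(c), at time $2t$, gives the pointwise bound $|\nabla_{J^c}F|\le\alpha+\zeta$.

*Step 3: change of measure from $\nu$ to $q$.* Let $W$ be either of $\pm(F-E_JF)$. Then $|W|\le1$ and $E_JW=0$. We run Herbst's argument for a fixed value of $x_J$.

Put $H(u)=E_Je^{uW}$, so that $H(u)\ge1$. The conditional log-Sobolev inequality gives
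$$uH'(u)-H(u)\log H(u)\le\frac{u^2}2E_J\big[(\alpha+\zeta)^2e^{uW}\big]\le u^2\alpha^2H(u)+u^2e^uE_J\zeta^2 .$$
Thus $(u^{-1}\log H(u))'\le\alpha^2+e^uE_J\zeta^2$. Since $u^{-1}\log H(u)\to0$ as $u\to0$,
$$\log H(s)\le s^2\alpha^2+se^sE_J\zeta^2 .$$

The set on which the last term exceeds $1$ has $\nu$-measure at most $se^s\|\zeta\|_2^2$. On that set we use $H(s)\le e^s$. By (6),
$$\int e^{sW}\le e^{s^2\alpha^2+1}+se^{2s}\|\zeta\|_2^2\le e^{s^2\alpha^2+2}.$$
The entropy inequality $\int sWq\le\operatorname{Ent}(q)+(\int q)\log\int e^{sW}$ and (5) now yield
$$\left|\int F(q-E_Jq)\right|=\left|\int(F-E_JF)q\right|\le\frac{K/2+2}{s}+s\alpha^2\le\frac\eta4+\frac\eta{10}.$$

*Step 4: removing the smoothing.* The function $F$ need not be close to $f$, so we move $P_{2t}$ onto the densities. By symmetry of $P_{2t}$, Lemma 8(a,b) and (5),
$$\left|\int(f-F)(q-E_Jq)\right|\le\|q-P_{2t}q\|_1+\|E_Jq-P_{2t}E_Jq\|_1\le2(1+2\kappa)\sqrt{tK}\le\frac{3\eta}{10}.$$
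Adding the last two displays proves the lemma. ∎

We now prove Theorem 2. Take $\eta=\delta/3$ and define $D(J)=\sum_y\operatorname{Ent}(E_Jq_y)$. By Jensen's inequality and (3), $0\le D(J)\le K/2$. For $J\subseteq J'$, the difference $D(J')-D(J)$ is the relative entropy between the joint laws with densities $(E_{J'}q_y)_y$ and $(E_Jq_y)_y$. Pinsker's inequality gives
$$\sum_y\|E_{J'}q_y-E_Jq_y\|_1\le\sqrt{2(D(J')-D(J))}.$$

Start from $J=\emptyset$. As long as some set of at most $2M_0/\epsilon^2$ further coordinates raises $D$ by more than $\eta^2/2$, add it to $J$. This stops after at most $K/\eta^2$ steps, so the final set has $|J|\le k_+$.

Let $f_\pm:\mathbb R^d\to[0,1]$ be $\epsilon^{-1}$-Lipschitz, and put $J'=J\cup J_{f_+}\cup J_{f_-}$. Lemma 9 and the stopping rule give
$$\sum_y\int f_y(q_y-E_Jq_y)\le2\eta+\sum_y\|E_{J'}q_y-E_Jq_y\|_1\le\delta.$$

Every function that is 1-Lipschitz for the metric $\min\{1,\|x-x'\|_\infty/\epsilon\}$ is of this form up to an additive constant. Kantorovich–Rubinstein duality therefore provides couplings of $q_y\nu$ with $(E_Jq_y)\nu$ whose costs in this metric sum to at most $\delta$. These couplings define $(X,X',Y)$ and give claim 1.

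The pair $(X',Y)$ has density $E_Jq_y$, which depends on $x$ only through $x_J$. This gives claims 2 and 3. ∎

## B. Proof of Theorem 3

A *soft rule* is a triple $f=(f_+,f_-,f_0)$ of nonnegative functions with sum one. It is $L$-Lipschitz if each component is. Its cost is
$$\mathcal C(f)=\mathbb E\Big[f_+(X)\mathbf 1\{Y=-1\}+f_-(X)\mathbf 1\{Y=1\}+f_0(X)\big((1-\lambda)\mathbf 1\{h^*(X)\ne Y\}+\lambda\big)\Big].$$
The first lemma requires no regularity.

**Lemma 10.**

- *(a) For every classifier $h$, some $\epsilon^{-1}$-Lipschitz soft rule has $\mathcal C(f)\le(1-\lambda)R^{nat}(h)+\lambda R^{adv}_\epsilon(h)$.*
- *(b) Every $L$-Lipschitz soft rule satisfies $T_\lambda(\epsilon)\le\mathcal C(f)+2L\epsilon$.*

*Proof.* (a) Put $f_y(x)=\min\{1,\operatorname{dist}_\infty(x,\{h=-y\})/\epsilon\}$. At each point one of $f_\pm$ vanishes. Hence $f_0=1-\max\{f_+,f_-\}$ completes an $\epsilon^{-1}$-Lipschitz soft rule.

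Condition on $X=x$. Let $y=h(x)$, and let $p\ge b$ be the conditional error probabilities of $h$ and $h^*$.

- If $f_y(x)=1$, the conditional cost of $f$ is $p$, and the conditional objective of $h$ is at least $p$.
- If $f_y(x)<1$, then $h$ takes both values within distance $\epsilon$ of $x$. Its conditional objective is $(1-\lambda)p+\lambda$. This is at least $\max\{p,(1-\lambda)b+\lambda\}$, and hence at least the conditional cost of $f$.

(b) Let $U$ be uniform on $[0,1]$. Define $h_U(x)$ to be $+1$ if $U\le f_+(x)$, to be $-1$ if $U>1-f_-(x)$, and to be $h^*(x)$ otherwise. Fix $(x,y)$.

- If $U\le f_+(x)-L\epsilon$, then $h_U=+1$ on the whole $\epsilon$-ball around $x$, and the loss is $\mathbf 1\{y=-1\}$.
- If $U>1-f_-(x)+L\epsilon$, the loss is likewise $\mathbf 1\{y=1\}$.
- If $f_+(x)<U\le1-f_-(x)$, the loss is at most $(1-\lambda)\mathbf 1\{h^*(x)\ne y\}+\lambda$.

The remaining values of $U$ have probability at most $2L\epsilon$, and the loss never exceeds one. Averaging shows that some value of $U$ gives the claimed bound. ∎

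**Lemma 11.** *Let $c_+,c_-,c_0$ be admissible, and put $\psi(J)=\int\min_aE_Jc_a$.*

- *(a) For every $\epsilon^{-1}$-Lipschitz soft rule $f$, some $J$ with $|J|\le3M_0/\epsilon^2$ satisfies $\sum_a\int f_ac_a\ge\psi(J)-3\eta$. Here $\eta$ and $M_0$ are as in Lemma 9.*
- *(b) For every $J$ and $\tau>0$, there is a $(2\kappa\sqrt{|J|}/\tau)$-Lipschitz soft rule $f$, depending only on $x_J$, with $\sum_a\int f_ac_a\le\psi(J)+6\kappa\sqrt K\,\tau$.*

*Proof.* (a) Let $J$ be the union of the three sets $J_{f_a}$. By Lemma 9,
$$\sum_a\int f_ac_a\ge\sum_a\int f_aE_Jc_a-3\eta\ge\psi(J)-3\eta.$$

(b) Let $g_a$ be the indicator that $a$ minimizes $E_Jc_a$, with ties broken in a fixed order. Put $t=\tau^2/2$ and $f_a=E_JP_tg_a$. These functions form a soft rule.

By (4) and Lemma 8(b), $|\nabla f_a|\le2\kappa/\tau$. Since $f_a$ depends only on $x_J$, it has the stated Lipschitz constant. By symmetry of $E_J$ and $P_t$, Lemma 8(a,b) and (5),
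$$\int f_ac_a=\int g_a\,P_tE_Jc_a\le\int g_aE_Jc_a+2\kappa\sqrt K\,\tau.$$
Sum over $a$. ∎

To prove the theorem, take
$$c_+=q_-,\qquad c_-=q_+,\qquad c_0=(1-\lambda)\min\{q_+,q_-\}+\lambda(q_++q_-).$$
The functional $\mathcal I$ is convex and homogeneous of degree one. Also $\mathcal I(\min\{q_+,q_-\})\le\mathcal I(q_+)+\mathcal I(q_-)$, since the gradient of $\min\{\sqrt{q_+},\sqrt{q_-}\}$ agrees almost everywhere with one of the two gradients. Hence all three costs are admissible. By their definitions,
$$\mathcal C(f)=\sum_a\int f_ac_a,\qquad\psi(J)=\mathbb E\min\{r_J,(1-\lambda)b_J+\lambda\}.$$

Lemmas 10(a) and 11(a), with $\eta=\delta/3$, prove the lower bound in (1).

For $|J|\le k$, Lemmas 10(b) and 11(b) give
$$T_\lambda(\epsilon)\le\psi(J)+\inf_{\tau>0}\Big(6\kappa\sqrt K\,\tau+\frac{4\kappa\epsilon\sqrt k}{\tau}\Big)\le\psi(J)+10\kappa(Kk\epsilon^2)^{1/4}.\tag{7}$$
This is (2). At $k=k_-$ the error is $10\kappa(K/M)^{1/4}\le\delta$, which completes the proof. ∎

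*Other norms.* For an $\ell_p$ adversary, let $p'$ be the conjugate exponent and measure Lipschitz constants in $\ell_p$. In Step 1 of Lemma 9 we then have $\sum_iI_i^{p'}\le\epsilon^{-p'}$. The set $J_f=\{i:I_i>\epsilon^{-1}k^{-1/p'}\}$ has at most $k$ elements, and
$$\sum_{i\notin J_f}I_i^2\le\epsilon^{-2}k^{-(1-2/p)}.$$
This equals $1/M_0$ for $k=(M_0/\epsilon^2)^{p/(p-2)}$. In Lemma 11(b), $\sqrt{|J|}$ becomes $|J|^{1/2-1/p}$. The rest is unchanged.

## C. Proof of Theorem 4

Translating $X$, assume $\mathbb EZ=0$. Let $\nu$ be the law of $Z$, and put
$$\eta=\delta/10,\qquad B=1+\sqrt{2\log(1/\eta)},\qquad K=\kappa^2B^2.$$
Let $M_0$ be as in Lemma 9, so that $\log M_0=O(\kappa^7/\delta^4)$. Write $\mathcal D_v$ for the law of $(Yv+Z,Y)$. It is $(1,\kappa,K)$-regular whenever $|v|\le B$.

For a unit vector $u$, (3) and Herbst's argument give $\mathbb P[\langle u,Z\rangle\ge s]\le e^{-s^2/2}$. Applying this to the classifier $\operatorname{sign}\langle\mu_J,x\rangle$ gives:

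(∗) If $|\mu_J|\ge B$, then $\mathbb E\,r_J\le\eta$. If also $\epsilon\sqrt{|J|}\le1$, then $T_\lambda(\epsilon)\le\eta$.

If $|\mu|\le B$, Theorem 3 applies. We therefore assume $|\mu|>B$, so that $R^*\le\eta$.

Let $\mathcal C^\circ$ and $\psi^\circ$ be $\mathcal C$ and $\psi$ with the cost of deferring replaced by the constant $\lambda$. Under $\mathcal D_\mu$,
$$0\le\mathcal C-\mathcal C^\circ\le\eta,\qquad0\le\psi-\psi^\circ\le\eta.$$
The value $\psi^\circ(J)$ is the least expectation of a $[0,1]$-valued loss over rules based on $X_J$. It thus depends only on the law of $(X_J,Y)$, and is 1-Lipschitz in total variation. For $|v|\le B$, Lemma 11 applies to $\mathcal C^\circ$ and $\psi^\circ$ under $\mathcal D_v$, with $c_0=\lambda(q_++q_-)$.

*Upper bound.* Let $J$ attain $\Psi_\lambda(k_-)$. If $|\mu_J|\ge B$, use (∗). Otherwise apply Lemma 11(b) under $\mathcal D_{\mu_J}$. The resulting rule depends only on $x_J$, and $(X_J,Y)$ has the same law under $\mathcal D_{\mu_J}$ and $\mathcal D_\mu$. As in (7),
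$$T_\lambda(\epsilon)\le\psi^\circ(J)+\eta+10\kappa(K/M)^{1/4}\le\Psi_\lambda(k_-)+\delta.$$

*Lower bound.* Put $\beta=\eta\epsilon/\sqrt{3\kappa M_0}$ and $A=\{i:|\mu_i|>\beta\}$.

Suppose that $|\mu_A|\ge B$. Then some $J\subseteq A$ has $|\mu_J|\ge B$ and $|J|\le\lceil B^2/\beta^2\rceil\le k_+$, where we used $\epsilon\le1$. By (∗), $\Psi_\lambda(k_+)\le\eta$, and there is nothing to prove.

Suppose that $|\mu_A|<B$. Given $h$, take $f$ from Lemma 10(a). Since $\|\mu-\mu_A\|_\infty\le\eta\epsilon$, passing from $\mathcal D_\mu$ to $\mathcal D_{\mu_A}$ changes $\mathcal C^\circ(f)$ by at most $3\eta$. By Lemma 11(a), some $J$ with $|J|\le3M_0/\epsilon^2$ satisfies
$$\mathcal C^\circ_{\mathcal D_\mu}(f)\ge\psi^\circ_{\mathcal D_{\mu_A}}(J)-6\eta .$$

On $J$, the two models differ by the shift $Yv$, where $v=(\mu-\mu_A)_J$ and $|v|\le\beta\sqrt{|J|}\le\eta/\sqrt\kappa$. Since $\mathbb E\nabla V(Z)=0$, the relative entropy between $Z$ and $Z\pm v$ is
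$$\mathbb E[V(Z\mp v)-V(Z)]\le\kappa|v|^2/2.$$
By Pinsker's inequality, the two laws of $(X_J,Y)$ are within $\eta$ in total variation. Therefore $\mathcal C(f)\ge\psi(J)-8\eta\ge\Psi_\lambda(k_+)-\delta$ under $\mathcal D_\mu$. ∎

## D. Proofs of Theorem 5 and Corollary 6

*Part 1.* Inequality (1), with $\lambda=1$ and $\lambda=\frac12$, gives
$$R^{nat}(h_\epsilon)\le R^{adv}_\epsilon(h_\epsilon)\le R^*_{k_-}+\delta,\qquad R^{nat}(h_\epsilon)+R^{adv}_\epsilon(h_\epsilon)\ge2R^*_{k_+}-2\delta.$$
Both bounds on $G$ follow.

*Part 2.* The function $\varphi(u)=\Delta(e^u)$ is nonincreasing with values in $[0,\frac12]$. With $m=\log M$,
$$\int_{\mathbb R}\big(\varphi(u-m)-\varphi(u+m)\big)du=2m\big(\varphi(-\infty)-\varphi(\infty)\big)\le m.$$
Substitute $u=\log\epsilon^{-2}$. By Markov's inequality, the set
$$\mathcal E=\{\epsilon:\Delta(k_-)-\Delta(k_+)>\delta\}$$
has logarithmic length at most $m/(2\delta)$. Outside $\mathcal E$, part 1 gives $\Delta(\epsilon^{-2})-5\delta\le G(\epsilon)\le\Delta(\epsilon^{-2})+2\delta$.

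*Part 3.* Let $a$ be the right-hand limit, which exists by monotonicity. By part 1, the left side is at most $a+\delta$.

Conversely, fix $\epsilon_0\le1$ and choose $\epsilon_1$ with $\log(\epsilon_0/\epsilon_1)>m/(2\delta)$. Choose $\mathcal D\in\mathcal F$ with $\Delta_{\mathcal D}(\epsilon_1^{-2})\ge a-\delta$. By part 2, some $\epsilon\in[\epsilon_1,\epsilon_0]$ has
$$G_{\mathcal D}(\epsilon)\ge\Delta_{\mathcal D}(\epsilon^{-2})-5\delta\ge a-6\delta.$$
Let $\epsilon_0\to0$, and then $\delta\to0$. ∎

*Corollary 6.* As a function of $\pi$, $R_k^*$ is an infimum of affine functions with slopes in $[-1,1]$. It is therefore concave and 1-Lipschitz.

Choose a $\delta$-net of $[0,1]$ with at most $1/\delta$ points, and discard the sets $\mathcal E$ belonging to these priors. Their union has logarithmic length at most $m/(2\delta^2)$. At every remaining budget, $R^*_{k_-}-R^*_{k_+}\le3\delta$ for all $\pi$. Part 1 then gives
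$$R^*_{\epsilon^{-2}}-9\delta\le N_\epsilon\le R^*_{\epsilon^{-2}}+4\delta.\qquad∎$$

## E. Proof of Proposition 7

*Part 1.* Let $N$ be a standard Gaussian variable. For large $t$, define
$$g(x)=\operatorname{sign}(x)(|x|-t)_+,\qquad p=\mathbb P[|N|>t],\qquad v=\mathbb E\,g(N)^2,\qquad A=\tfrac12\sqrt{v/p}.$$
Gaussian tail asymptotics give $A\sim1/(\sqrt2\,t)$. For small $\delta$ we can thus choose a large $t$ with $A=20\delta\le\frac12$. Put
$$d=\left\lceil\frac{A^2v}{100p^2\epsilon^2}\right\rceil,\qquad S(x)=\frac1{\sqrt{dv}}\sum_{i=1}^dg(x_i).$$

Let $X\sim\nu=\mathcal N(0,I_d)$ and $\mathbb E[Y\mid X]=u(X)$, where $u=A\,\chi(S)$ and $\chi$ clips to $[-1,1]$. Then $q_\pm=(1\pm u)/2$, and
$$\mathcal I(q_+)+\mathcal I(q_-)=\int\frac{|\nabla u|^2}{1-u^2}\le\frac43\cdot\frac{A^2p}{v}=\frac13 .$$
So the distribution is $(1,1,1)$-regular.

Let $\epsilon\to0$ with $t$ fixed. Then $S(X)$ converges in law to $N$. As $g$ is nondecreasing, the extreme values of $S$ on the $\epsilon$-ball around $X$ are $S(X\pm\epsilon\mathbf 1)$. The differences $S(X\pm\epsilon\mathbf 1)-S(X)$ have means tending to $\pm A/10$ and variances at most $\epsilon^2/v$. Consequently,
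$$R^{adv}_\epsilon(\operatorname{sign}S)\le\frac12-\frac A2\,\mathbb E|\chi(N)|+\mathbb P\Big[|N|\le\frac A{10}\Big]+o(1)\le\frac12-\frac A5$$
for small $\epsilon$. Here we used $\mathbb E|\chi(N)|>0.63$ and $\mathbb P[|N|\le A/10]\le0.08A$.

For any $J$, the remainder $S(X)-S(X_J)$ is symmetric and independent of $X_J$. Since $\chi$ is odd and 1-Lipschitz, $|E_Ju|\le A|S(X_J)|$. Thus, for $|J|\le d/25$,
$$\mathbb E\,r_J=\frac12-\frac12\|E_Ju\|_1\ge\frac12-\frac A2\sqrt{|J|/d}\ge\frac12-\frac A{10}\ge T_1(\epsilon)+2\delta.$$
Finally, $p\le e^{-t^2/2}$ and $t\asymp1/\delta$, so
$$\frac d{25}\ge\frac{A^4}{625\,p\,\epsilon^2}\ge\frac{e^{c/\delta^2}}{\epsilon^2}.$$

*Part 2.* We use the maximum function, the usual continuous analogue of the tribes example. Let $X\sim\mathcal N(0,I_d)$, let $m$ be the median of $\max_iX_i$, and put $Y=\operatorname{sign}(\max_iX_i-m)$.

The maximum has density $d\,\Phi'\Phi^{d-1}\le1+\sqrt{2\log d}$. For $x\le\sqrt{2\log d}$, this follows from $\Phi'(x)\le(1+x_+)(1-\Phi(x))$ and $d(1-\Phi)\Phi^{d-1}\le1$. For larger $x$, it follows from $d\,\Phi'(x)\le1$.

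Using the labeling rule itself as the classifier gives
$$T_1(\epsilon)\le2\epsilon\big(1+\sqrt{2\log d}\big)\le0.1$$
when $d=\lfloor e^{2c/\epsilon^2}\rfloor$, with $c$ and $\epsilon$ small.

Now let $|J|\le d/10$. Given $X_J$, the optimal prediction is $+1$ if some coordinate in $J$ exceeds $m$, and $-1$ otherwise. Its error is $2^{-|J|/d}-\frac12>0.4$. Since $d/10\ge e^{c/\epsilon^2}$ for small $\epsilon$, the claim follows. ∎
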